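\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Natural greedy residuals and the parallelogram law]{Residuals of the Natural Greedy Algorithm\\ and the parallelogram law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Natural Greedy Algorithm (NGA) of Dereventsov and Webster builds a reduced basis in a Banach space from norming functionals. In a Hilbert space its residuals tend to zero on every compact set. We prove that in a real uniformly smooth space this property forces the parallelogram law to hold, with arbitrarily small error, on subspaces of finite codimension. If it does not, some compact set contains an element with unbounded residuals. Thus a uniformly smooth space that is a Banach function space on $[0,1]$, or has a $1$-symmetric basis, has convergent residuals on all compact sets if and only if it is isometrically a Hilbert space. This disproves the general convergence of residuals asserted when the algorithm was introduced. We also find the exact size of harmless perturbations. For a non-increasing sequence $\eps_k\ge0$, the residuals converge on all compact sets, for all norms between $(\sum x_k^2)^{1/2}$ and $(\sum(1+\eps_k)^2x_k^2)^{1/2}$, if and only if $\sum\eps_k/k<\infty$.
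\end{abstract}

\maketitle

\section{Introduction}

A reduced basis method approximates a compact subset $\F$ of a Banach space $\X$ by the span $V_n$ of a few of its elements $f_0,\ldots,f_{n-1}$. The Orthogonal Greedy Algorithm takes for $f_n$ an element farthest from $V_n$. It converges for every compact set, with rates controlled by Kolmogorov widths~\cite{DPW,Wo}, but outside Hilbert spaces each distance requires a nonlinear minimization.

Dereventsov and Webster~\cite{DW} proposed to replace $\dist(f,V_n)$ by the norm of a linear residual $\R_nf$, which is obtained by a Gram--Schmidt process with norming functionals in place of inner products. Their Natural Greedy Algorithm (NGA) produces the approximation $f-\R_nf\in V_n$, whose error on $\F$ is
\[
 \tau_n=\sup_{f\in\F}\n{\R_nf}.
\]
It is asserted in~\cite[Section~3.3]{DW} that $\tau_n\to0$ for every compact set in every Banach space. The argument takes for granted that the constructed vectors form a Schauder basis of their closed span. The constant of this basis also enters the rate estimates.

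Related work concerns mainly the uniform norm. There the NGA is the empirical interpolation method and, on the columns of a matrix, Gaussian elimination with complete pivoting. Wilkinson~\cite{Wi} bounded the growth $\tau_n/\tau_0$ in this setting by $\exp(O(\log^2n))$. Hadamard matrices show that it is unbounded~\cite{Cr}, and Shah and Urschel~\cite{SU} recently proved that the order $\log^2n$ is correct. For general norms, the estimates in~\cite{MMT,Li} contain Lebesgue constants, which may grow exponentially. For interpolation these constants are controlled in~\cite{LWZ} by changing the algorithm. Gilles~\cite{Gi} avoids them for pivoted elimination by estimating the smallest of the first $n$ residuals. These results leave open whether smoothness, or closeness to a Hilbert space, is enough for $\tau_n\to0$.

In this paper we show that the two together are not enough. Among uniformly smooth spaces, boundedness of $\tau_n$ on all compact sets forces an asymptotic form of the parallelogram law. For uniformly smooth Banach function spaces on $[0,1]$ and symmetric sequence spaces it forces the law itself. For instance, the residuals are unbounded on a compact subset of $\ell_2$ with the norm
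\begin{equation}\label{example}
 \n{x}=\big(\n{x}_2^2+\eps\n{x}_4^2\big)^{1/2},
\end{equation}
however small $\eps>0$ is. In the opposite direction, we show that norms approaching the Euclidean one along the coordinates are safe precisely under a summability condition. It is the condition defining the Macaev ideal, which governs triangular factorization in Hilbert space~\cite{GK}.

It is classical that in dimension at least three Birkhoff--James orthogonality is symmetric only in inner product spaces~\cite{Ja}. Its asymmetry allows a single step of the NGA to increase a residual slightly. The difficulty is to accumulate such increases, since a residual is selected and removed as soon as it becomes the largest. We do this using the unboundedness of triangular truncation~\cite{KP}, inside a spreading model of the space.

Section~\ref{s:nga} recalls the algorithm, Section~\ref{s:results} states the results, and Section~\ref{s:construction} describes the construction. The proofs are collected in Appendix~\ref{s:proofs}.

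\section{The Natural Greedy Algorithm}\label{s:nga}

All spaces are real. A norming functional of $x\ne0$ is a functional $F_x$ with $\n{F_x}=1$ and $F_x(x)=\n{x}$. In a smooth space it is unique. In a uniformly smooth space the map $x\mapsto F_x$ is uniformly continuous on the unit sphere, and
\begin{equation}\label{smooth}
 \n{x-ty}=1-tF_x(y)+o(t)\quad\text{uniformly for }\n{x}=\n{y}=1.
\end{equation}
A space is \emph{finitely representable} in $\X$ if its finite-dimensional subspaces embed in $\X$ with distortion arbitrarily close to $1$. The Kolmogorov width $d_m(\F,\X)$ is the infimum of $\sup_{f\in\F}\dist(f,V)$ over all subspaces $V$ of dimension $m$.

\begin{definition}[{\bf Natural Greedy Algorithm}~\cite{DW}]
Let $\F\subset\X$ be compact and $\R_0=I$. For $n\ge0$ choose $f_n\in\F$ maximizing $\n{\R_nf}$, and set
\[
 \tau_n=\n{\R_nf_n},\qquad g_n=\R_nf_n/\tau_n,\qquad
 \R_{n+1}f=\R_nf-F_{g_n}(\R_nf)\,g_n.
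\]
If $\tau_n=0$ the algorithm stops, and we put $\tau_k=0$ for $k>n$.
\end{definition}

We write $V_n=\spn\{f_0,\ldots,f_{n-1}\}$. By induction, $F_{g_k}(g_l)=0$ for $k<l$. If $\{g_n\}$ is a basic sequence with constant $C_g$, then $\R_nf_n$ is the last term in the expansion of $f_n$, and so
\begin{equation}\label{basic}
 \tau_n\le(1+C_g)\,\tau_0.
\end{equation}

\subsection{Chains and runs}
A \emph{chain} is a sequence of non-zero vectors $p_1,\ldots,p_m$ with $F_{p_k}(p_l)=0$ for $k<l$. Its \emph{kernel} is $\bigcap_k\ker F_{p_k}$. The \emph{tails} of a combination $z=\sum_ic_ip_i$ are the sums $\sum_{i\ge k}c_ip_i$, $1\le k\le m+1$. If $v$ lies in the kernel, then the steps of the NGA with directions $p_1,\ldots,p_{k-1}$ act by
\begin{equation}\label{tails}
 v-\sum_ic_ip_i\ \longmapsto\ v-\sum_{i\ge k}c_ip_i.
\end{equation}

A \emph{run} is a linearly independent sequence $f_0,\ldots,f_n$ which the NGA, applied to $\{f_0,\ldots,f_n\}$, may select in this order. Its \emph{growth} is $\tau_n/\tau_0$. A run is \emph{strict} if all maximizers are unique. Replacing $f_k$ by $t^kf_k$, with $t<1$ close to $1$, makes any run strict at an arbitrarily small loss of growth.

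\begin{lemma}\label{l:stable}
A strict run spanning a smooth space $V$ remains a strict run for all sufficiently close norms on $V$ and all choices of their norming functionals. The numbers $\tau_k$ tend to their original values as the norm tends to the original one.
\end{lemma}

Indeed, suppose that the norms converge and $x_i\to x\ne0$. Every cluster point of the corresponding norming functionals of $x_i$ norms $x$, and hence equals $F_x$. The lemma follows by induction on the step.

\section{Convergence of the residuals}\label{s:results}

\subsection{A necessary condition}
\begin{definition}
A Banach space is \emph{asymptotically Euclidean} if for every $\eps>0$ it has a closed subspace of finite codimension in whose unit ball
\[
 \big|\n{u+v}^2+\n{u-v}^2-2\n{u}^2-2\n{v}^2\big|\le\eps.
\]
\end{definition}

Our main result applies in particular with $\Y=\X$.

\begin{theorem}\label{t:main}
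Let $\Y$ be a uniformly smooth Banach space that is not asymptotically Euclidean, and let $\Y$ be finitely representable in $\X$. Fix a norming functional for each unit vector of $\X$. Then there are a compact set $\F\subset\X$, on which the NGA has exactly one realization, and an element $f\in\F$ such that
\[
 \sup_n\n{\R_nf}=\infty.
\]
In particular, $\{\tau_n\}$ is unbounded and $\{g_n\}$ is not a basic sequence.
\end{theorem}

\begin{corollary}\label{c:hilbert}
Let $\X$ be uniformly smooth, and suppose that there are linear isometric embeddings $J_k:\X\to\X$ with $J_kx\to0$ weakly for every $x$. The following are equivalent:
\begin{enumerate}
\item $\tau_n\to0$ for every compact set and every realization of the NGA;
\item $\sup_n\tau_n<\infty$ for every compact set and every realization;
\item the NGA always produces a basic sequence $\{g_n\}$;
\item the norm of $\X$ comes from an inner product.
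\end{enumerate}
\end{corollary}

Uniformly smooth spaces are reflexive. So the maps $J_k$ exist in such a space if it has a $1$-symmetric basis (use shifts) or is a Banach function space on $[0,1]$ (multiply by Rademacher functions). This covers~\eqref{example} and the uniformly smooth Orlicz, Lorentz and variable exponent spaces on $[0,1]$. The space $\X$ in Theorem~\ref{t:main} need not be smooth. For example, $\ell_{3/2}$ is finitely representable in $L_1$ and in $C[0,1]$.

\subsection{Perturbations of the Euclidean norm}
Let $\eps_1\ge\eps_2\ge\ldots\ge0$, and consider norms on $\ell_2$ satisfying
\begin{equation}\label{sandwich}
 \sum_kx_k^2\le\n{x}^2\le\sum_k(1+\eps_k)^2x_k^2.
\end{equation}

\begin{theorem}\label{t:macaev}
Let $G=\exp\big(2\sum_k\eps_k/k\big)$.
\begin{enumerate}
\item If $G<\infty$, then for every norm satisfying~\eqref{sandwich}, every compact subset $\F$ of the unit ball of $\X=(\ell_2,\n{\cdot})$ and every realization of the NGA,
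\[
 \tau_n\le G\min_{k\le n}\tau_k\le\sqrt2\,(1+\eps_1)\,G\min_{0<m<n}d_m^{1-m/n}(\F,\X).
\]
In particular, $\tau_n\to0$.
\item If $G=\infty$, then for some norm satisfying~\eqref{sandwich} there are a compact set $\F$, on which the NGA has exactly one realization, and $f\in\F$ with $\sup_n\n{\R_nf}=\infty$.
\end{enumerate}
\end{theorem}

The first part applies to the uniformly smooth norm $(\n{x}_2^2+(x_1^4+x_2^4)^{1/2})^{1/2}$, so ``not asymptotically Euclidean'' cannot be weakened to ``not Hilbert'' in Theorem~\ref{t:main}. The norm used for the second part is not smooth.

\section{Construction of runs with large growth}\label{s:construction}

The main task is to construct runs of arbitrarily large growth. Given a run, we prepend a chain whose steps produce that run out of very small vectors. We then prepend a second chain, which produces all the new directions out of vectors that are shorter by a fixed factor. Each repetition multiplies the growth by a fixed number greater than $1$.

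\subsection{The model space}
Let $E=\mathbb R^2$ and $H=(\ell_2,|\cdot|)$. We consider pairs $(x,h)$, where $h\in H$ and $x=(x_j)_{j\in\mathbb Q}$ is a finitely supported family in $E$. The indices $j$ are called \emph{sites}. We identify $x$ with $(x,0)$ and $h$ with $(0,h)$.

\begin{definition}
A \emph{model} is the space $\Z$ of these pairs with a uniformly smooth norm such that:
\begin{enumerate}
\item[(M1)] the norm is invariant under increasing bijections of $\mathbb Q$ and orthogonal maps of $H$, which we call \emph{symmetries}, and $\n{(0,h)}=|h|$;
\item[(M2)] replacing an entry $x_j$ by zero does not increase the norm;
\item[(M3)] the norm induced on $E$ by a single site fails the parallelogram law.
\end{enumerate}
\end{definition}

We fix a Euclidean norm $|\cdot|$ on $E$ dominating the single-site norm, use the same symbol for its dual, and put $|(x,h)|^2=\sum_j|x_j|^2+|h|^2$.

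\begin{lemma}\label{l:model}
Under the assumptions of Theorem~\ref{t:main}, there is a model $\Z$, finitely representable in $\X$, for which either
\begin{enumerate}
\item[(I)] $\n{z}\le C_0|z|$ for some $C_0$ and all $z$, or
\item[(II)] there is no such $C_0$, and $\Z$ has Rademacher type $7/4$.
\end{enumerate}
\end{lemma}

From now on $\Z$ is such a model. Two vectors are \emph{disjoint} if they occupy different sites and their $H$-components are orthogonal. By (M1) and (M2), adding a disjoint vector does not decrease the norm. Hence $F_z$ vanishes on all vectors disjoint from $z$, and disjoint sequences are $2$-unconditional.

Put $[z]=C_0|z|$ and $r=2$ in case (I), and $[z]=\n{z}$ and $r=7/4$ in case (II). In both cases $\n{z}\le[z]$, and pairwise disjoint vectors satisfy
\begin{equation}\label{upper}
 \Big[\sum_iz_i\Big]\le C\Big(\sum_i[z_i]^r\Big)^{1/r}.
\end{equation}
Consequently, if $V^1,\ldots,V^K$ are pairwise disjoint subspaces and $\n{F}\le1$, then
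\begin{equation}\label{pigeon}
 \frac1K\sum_{i=1}^K\sup\{F(v):v\in V^i,\ [v]\le1\}\le CK^{1/r-1}.
\end{equation}

\subsection{Relations to orthogonality}
Let $N(x)=\n{(x,h)}$, where $|h|=1$. This is an even convex function with a continuous derivative $N'$, and $N'(0)=0$. Define
\[
 \omega(x)=N(x)-N'(x)(x),\qquad \Phi(x)=N'(x)/\omega(x)\quad\text{if }\omega(x)>0.
\]
For $|h|=1$ we then have
\begin{equation}\label{functional}
 F_{(x,h)}(x',h')=\omega(x)\big(\Phi(x)(x')+\langle h,h'\rangle\big).
\end{equation}
If $\n{x}\le1/2$, then $\omega(x)\ge1/2$ and $\n{\Phi(x)}\le2$. The components $\Phi_j(x)\in E^*$ vanish off the support of $x$. On the support they depend only on the ordered string of entries of $x$. By (M2) and convexity, $\Phi_j(x)(x_j)\ge0$. An element of $E$ is regarded as a string of length one.

Formula~\eqref{functional} reduces the existence of chains to the positivity of a quadratic form.

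\begin{lemma}\label{l:gram}
Let $W\subset\Z$ be a finite-dimensional subspace, and let $\omega(x^k)>0$ for $1\le k\le m$. Suppose that the form
\[
 \G=|h|^2+\sum_kc_k^2-2\sum_kc_k\,\Phi(x^k)\Big(x+\sum_{l<k}c_lx^l\Big),\qquad (x,h)\in W,\ c\in\mathbb R^m,
\]
is non-negative. Then there are unit vectors $h^k\in H$ such that $(x^m,h^m),\ldots,(x^1,h^1)$ is a chain with $W$ in its kernel, and $|h+\sum_kc_kh^k|^2=\G$.
\end{lemma}

The next lemma is the only place where (M3) is used.

\begin{lemma}\label{l:nonlinear}
There are a symmetric set $\Omega\subset E$ on which $\omega>0$, a common bound $\Theta\ge1$ for $|x|$, $|\Phi(x)|$ and $1/\omega(x)$ on $\Omega$, and a basis $\xi_1,\xi_2$ of $E$ with $|\xi_i|=1$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $B$ there is $c>0$ such that, whenever $i\in\{1,2\}$ and $\psi,\psi'\in E^*$ have norm at most $B$, some $x\in\Omega$ satisfies
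\[
 |\Phi(x)(\xi_i)-\psi(x)|\ge c,\qquad|\Phi(x)(\xi_i)-\psi'(x)|\ge c.
\]
\item[(b)] For every linear $A:E\to E^*$ there are a finite set $\A\subset\{x\in\Omega:\Phi(x)\ne Ax\}$ and $c_*\in(0,1/2]$ such that $\max_{x\in\A}|\Phi(x)(x)-Q(x)|\ge c_*$ for every quadratic form $Q$ on $E$.
\end{enumerate}
\end{lemma}

Put $\Lambda=2\Theta$ and fix a sufficiently small $\delta\in(0,1/(8\Lambda)]$. The two further restrictions on $\delta$ arise in the proofs of Lemmas~\ref{l:reduce} and~\ref{l:produce}, and depend only on $\Z$ and $\Theta$. Define the strings
\[
 \pi^i=(\delta\xi_1,\delta\xi_1,\delta\xi_i),\qquad i=1,2.
\]
Let $\A$ and $c_*$ be given by (b) for the map $A$ determined by
\begin{equation}\label{mapA}
 (Ax)(\delta\xi_i)=\Phi_3(\pi^i)(x),\qquad i=1,2.
\end{equation}

\subsection{Analysis of the chains}
A vector $(x,h)$ with $h\ne0$ is \emph{light at $j$} if $\n{x}\le|h|/2$ and $x_j=t\xi_i$ for some $i$ and some $|t|\ge\delta|h|/4$. It is \emph{heavy at $j$} if $x$ is supported at $j$ and $x_j/|h|\in\pm\A$. Vectors $p_k$ in a finite-dimensional subspace $W$ are \emph{anchored in $W$} if they are light or heavy at distinct sites $j_k$, and
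\begin{equation}\label{margin}
 |h|^2\ge\Lambda^2\sum_{p_k\text{ light}}|x_{j_k}|^2+\Lambda^{-2}\sum_{p_k\text{ heavy}}|x_{j_k}|^2
 \quad\text{for all }(x,h)\in W.
\end{equation}

The essential point of the next lemma is that $\eta$ does not depend on the number of vectors.

\begin{lemma}\label{l:reduce}
There is $\eta\in(0,1/2]$ with the following property. Say that $u$ \emph{reduces} $p$ if $\n{p-cu}\le(1-\eta)\n{p}$ for some $c\in\mathbb R$. If $p_1,\ldots,p_m$ are anchored in $W$, then there is a chain with $W$ in its kernel such that each $p_k$ is reduced by a member of the chain, and each member except the first is reduced by an earlier member.
\end{lemma}

A member $p$ of a chain is \emph{exceptional with excess $\eps$} if some combination $z$ of earlier members satisfies $\n{p-z}\le\n{p}/2$, and $\n{p-t}\le(1+\eps)\n{p}$ for all tails $t$ of $z$. A chain contained in $W$ is \emph{$\eps$-regular in $W$} if it consists of a family anchored in $W$ and of exceptional members with total excess at most $\eps$.

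In a Hilbert space the kernel of a chain is orthogonal to its span. In a model the two can almost meet.

\begin{lemma}\label{l:meet}
For any $\sigma,\eps>0$ there are a chain, a combination $z$ of its members, a vector $g$ in its kernel and a unit vector $b\in H$ such that
\[
 [g-b]\le\sigma,\qquad[g-z]\le\eps,
\]
and the chain is $\eps$-regular in the span of itself and $g$. In case \emph{(II)} the norms of the tails of $z$ are bounded independently of $\eps$.
\end{lemma}

\begin{lemma}\label{l:produce}
Let $v_0,\ldots,v_n\in\Z$, $V=\spn\{v_0,\ldots,v_n\}$ and $\eps_0>0$. There are a chain, combinations $z_0,\ldots,z_n$ of its members, and a linear map $Q$ from $V$ into its kernel such that
\[
 \n{Qv-v}\le\eps_0\n{v},\qquad\n{Qv_l-z_l}\le\eps_0,\qquad\n{Qv_l-t}\le\n{v_l}+\eps_0
\]
for all $v\in V$, all $l$ and all tails $t$ of $z_l$. The chain is $\eps_0$-regular in the span of itself and $QV$.
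\end{lemma}

\subsection{Concluding remarks}
Every realization of the NGA is a realization of its weak version, so our negative results apply to that version as well. They concern the approximations which the algorithm computes. Theorem~\ref{t:main} has no counterpart for the errors $\sup_{f\in\F}\dist(f,V_n)\le\min_{k\le n}\tau_k$, since estimate~\eqref{minimum} below shows that these tend to zero for every equivalent norm on $\ell_2$. For the same reason, under a norm such as~\eqref{example} it matters whether one returns the best iterate or the last one. We do not know whether the uniform smoothness of $\Y$ can be dropped from Theorem~\ref{t:main}.

\appendix
\section{Proofs of main results}\label{s:proofs}

We prove the lemmas in order and then deduce the theorems.

\subsubsection*{Proof of Lemma~\ref{l:model}}
We follow the spreading model construction of Brunel and Sucheston~\cite{BS} and use three standard results, see~\cite{MS}. By Dvoretzky's theorem, $\ell_2$ is finitely representable in every infinite-dimensional Banach space. By Milman's concentration theorem, given $k,l,\eps$, any $l$ $1$-Lipschitz functions on a Euclidean sphere of sufficiently high dimension oscillate by at most $\eps$ on the sphere of a common $k$-dimensional subspace. By the Maurey--Pisier theorem~\cite{MP}, if $s$ is the supremum of the types of an infinite-dimensional Banach space, then $\ell_s$ is finitely representable in it.

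\begin{proof}
The space $\Y$ is infinite-dimensional. For a finite set $P\subset\Y\times\mathbb R$ and $k\in\mathbb N$, the first two results give a linear map $S:\ell_2^k\to\Y$ with $|h|\le\n{Sh}\le(1+1/k)|h|$, such that each function $h\mapsto\n{y+tSh}$, $(y,t)\in P$, oscillates by at most $1/k$ on the unit sphere. For finitely supported $h$ put $\n{(y,h)}_0=\lim\n{y+Sh}$, along an ultrafilter refining the order filter on the pairs $(P,k)$. This depends only on $y$ and $|h|$, and so defines a norm on $\Y\oplus H$ extending both given norms.

There is $\eps>0$ such that the unit ball of every closed subspace $M\subset\Y$ of finite codimension contains vectors $u_M,v_M$ violating the parallelogram law by at least $\eps$. Let $T_M(a,b)=au_M+bv_M$. Order these subspaces by reverse inclusion and take an ultrafilter refining the order filter. Along it, $T_M\xi\to0$ weakly for all $\xi\in E$. If $x$ is supported in $j_1<\ldots<j_k$, set
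\[
 \n{(x,h)}=\lim_{M_1}\ldots\lim_{M_k}\Big\|\Big(\sum_iT_{M_i}x_{j_i},\,h\Big)\Big\|_0.
\]
This seminorm satisfies (M1) and (M3). For fixed $M_1,\ldots,M_{i-1}$, the limit over $M_{i+1},\ldots,M_k$ is a continuous convex function of $T_{M_i}x_{j_i}$. It is therefore weakly lower semicontinuous, which gives (M2). A degenerate seminorm on $\mathbb R^2$ satisfies the parallelogram law, so (M1)--(M3) show that we have a norm.

All the limits are uniform on bounded subsets of finite-dimensional subspaces. Thus $\Z$ is finitely representable in $\Y$, and so it is uniformly smooth.

If $\Z$ has type $7/4$, we are done. Otherwise $\ell_s$, and hence $L_s$, is finitely representable in $\Z$ for some $s\le7/4$. Uniform smoothness gives $s>1$. We then replace $\Z$ by the model with norm
\[
 \Big\|\sum_j(x_{j,1}\epsilon_j+x_{j,2}\epsilon'_j)+\sum_kh_k\gamma_k\Big\|_{L_s},
\]
where $\epsilon_j,\epsilon_j'$ are random signs, $\gamma_k$ are centered Gaussians normalized in $L_s$, and all these variables are independent. A single site is isometric to $\ell_s^2$, and (I) holds.
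\end{proof}

\subsubsection*{Proof of Lemmas~\ref{l:gram} and~\ref{l:nonlinear}}
Both arguments are finite-dimensional.

\begin{proof}[Proof of Lemma~\ref{l:gram}]
Write $\G=|U((x,h),c)|^2$ with $U$ a linear map into $H$. Since $|U((x,h),0)|=|h|$, after an orthogonal map of $H$ we may assume that $U((x,h),c)=h+\sum c_kh^k$. Comparing coefficients gives $|h^k|=1$, $\langle h^k,h\rangle=-\Phi(x^k)(x)$, and $\langle h^k,h^l\rangle=-\Phi(x^k)(x^l)$ for $l<k$. Now apply~\eqref{functional}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nonlinear}]
We work on a single site. Write $q(x)=\Phi(x)(x)$ and $\nu(t)=N(tx)$. By convexity, $\omega(tx)=\nu(t)-t\nu'(t)$ is non-increasing for $t\ge0$. Thus the sets $\Omega_k=\{x:|x|<k,\ \omega(x)>1/k\}$, $k\ge2$, are symmetric, open and star-shaped about $0$.

We have $q(tx)=t\nu'/(\nu-t\nu')$. If $q(tx)=t^2q(x)$ for $0\le t\le1$, solving this equation gives $\nu(t)^2=1+t^2q(x)$. So if $q$ is homogeneous of degree two on $\Omega_k$, then
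\begin{equation}\label{ray}
 N^2=1+q,\qquad\omega=1/N,\qquad\Phi=q'/2\quad\text{on }\Omega_k.
\end{equation}
If $\Phi$ were linear on every $\Omega_k$, the identity $\omega=1/N$ would make $\{\omega>0\}$ both open and closed. Then $\n{x}^2=\lim_{t\to\infty}N(tx)^2/t^2=q(x)$ would be a quadratic form on $E$, contrary to (M3).

Choose $\Omega=\Omega_k$ on which $\Phi$ is not linear. The bound $\Theta$ exists by compactness. The vectors $\xi$ for which $\Phi(\cdot)(\xi)$ is linear on $\Omega$ form a proper subspace. Choose $\xi_1,\xi_2$ outside it, and put $\varphi_i=\Phi(\cdot)(\xi_i)$.

(a) Suppose that $\varphi_i(x)\in\{\psi(x),\psi'(x)\}$ throughout $\Omega$. Then $\psi\ne\psi'$. On the connected set $\Omega\cap\{\psi>\psi'\}$ the continuous function $\varphi_i$ coincides with one of the two functionals. Being odd, it does so on all of $\Omega$, a contradiction. Hence
\[
 \sup_{x\in\Omega}\min\{|\varphi_i(x)-\psi(x)|,\ |\varphi_i(x)-\psi'(x)|\}>0.
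\]
This expression is continuous in $(\psi,\psi')$, and (a) follows by compactness.

(b) Suppose that $q$ agrees with a quadratic form $Q$ on the open set $O=\{x\in\Omega:\Phi(x)\ne Ax\}$. On each ray in $\Omega$ the continuous function $q(tx)/t^2$ takes only the values $Q(x)$ and $(Ax)(x)$, so it is constant. By~\eqref{ray}, $\Phi$ equals the linear map $Q'/2$ on $O$. It equals $A$ on the rest of $\Omega$, which contradicts (a). Since quadratic forms constitute a finite-dimensional space, there is a finite $\A\subset O$ on which $q$ agrees with none of them. The restriction of $q$ to $\A$ then has positive distance from the space of their restrictions.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{l:reduce}}
We attach all the anchored vectors to one path of successive reductions.

\begin{proof}
Normalize all $H$-components to length $1$, and put
\[
 \Delta(x,x')=\Phi(x)(x')-\Phi(x')(x).
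\]
If $p=(x,h)$, $u=(x',h')$ and $F_u(p)=0$, then $F_p(u)=\omega(x)\Delta(x,x')$ by~\eqref{functional}. All vectors below have norms in $[1,1+\Theta]$ and satisfy $\omega\ge1/\Lambda$. By~\eqref{smooth}, a fixed lower bound on $|\Delta(x,x')|$ therefore implies that $u$ reduces $p$ with a fixed $\eta$. We say that $x$ and $x'$ are \emph{linked} if such a bound holds. Our bounds come from Lemma~\ref{l:nonlinear}(a) with $B=8/\delta$ and from the finite set $\A$, so they do not depend on $m$ or $W$.

For each $k$ we choose $y_k\in\Omega$, placed at $j_k$, and $i_k\in\{1,2\}$, so that $y_k$ is linked to any copy of $\pi^{i_k}$ whose third site is $j_k$. If $p_k$ is heavy, we take its own entry for $y_k$ and use~\eqref{mapA}. If $p_k=(x,h)$ is light with $x_{j_k}=t\xi_i$, we put $i_k=i$ and apply (a) to $\Phi_{j_k}(x)/t$ and $\Phi_3(\pi^i)/\delta$. In this case $y_k$ is also linked to $x$.

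Choose sites $s_1<\ldots<s_{m+1}$ to the left of all sites used by $W$. Let $D_k$ be the copy of $\pi^{i_k}$ on $s_k,s_{k+1},j_k$. By (a), for $k<m$ there is $L_k\in\Omega$, placed at $s_{k+1}$, linked to both $D_k$ and $D_{k+1}$. We apply Lemma~\ref{l:gram} to the list
\[
 (y_k)_{p_k\text{ light}},\ D_1,\ L_1,\ D_2,\ \ldots,\ L_{m-1},\ D_m.
\]

To check positivity, let $(x,h)\in W$. Put $S_k=x_{j_k}$ for heavy $p_k$, and $S_k=x_{j_k}+c_ky_k$ for light $p_k$, where $c_k$ is the coefficient of $y_k$. In the light case
\[
 \Lambda^2|x_{j_k}|^2+c_k^2-2c_k\Phi(y_k)(x_{j_k})\ge2\Theta^2|x_{j_k}|^2+c_k^2/2\ge\Lambda^{-2}|S_k|^2.
\]
By~\eqref{margin}, $\G$ is at least $\Lambda^{-2}\sum|S_k|^2$, plus the squares of the coefficients of the $D_k$ and $L_k$, minus cross terms for the pairs
\[
 (S_k,D_k),\quad(D_k,L_k),\quad(L_k,D_{k+1}),\quad(D_k,D_{k+1}).
\]
Each variable occurs in at most five cross terms. Their coefficients are at most $2\Theta(\delta+\max_i\n{\Phi(\pi^i)})$, which tends to $0$ with $\delta$. So $\G\ge0$ if $\delta$ was chosen small enough.

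The resulting chain is the reversed list, and begins with the vector corresponding to $D_m$. The links give all the required reductions.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{l:meet}}
Case (I) is the main step of the paper. Here $C$ denotes constants depending only on the objects fixed in Section~\ref{s:construction}.

\begin{proof}[Proof in case \emph{(I)}]
Fix a small $\theta>0$. We construct an anchored chain with $|g-b|\le C\theta$ and $|g-z|\le C\sqrt\theta$.

\smallskip\noindent\emph{Step 1: a light string.}
After changing the signs of elements of $\A$, we may assume that $\A$ lies in the cone generated by a basis $\chi_1,\chi_2$ of $E$. Let $\Xi=\{\chi_1,\chi_2\}\cup\A\cup(-\A)$. For small $\kappa>0$, let $\pi_\kappa$ be the string consisting of $\delta\xi_1,-\delta\xi_1$ followed by $\lfloor\theta^4/\kappa^2\rfloor$ identical groups, each listing the vectors $\kappa\xi$, $\xi\in\Xi$.

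Together the groups have Euclidean norm at most $C\theta^2$. Hence $\n{\pi_\kappa}\le1/2$, and (I) gives $\sum_j|\Phi_j(\pi_\kappa)|^2\le C$. In at least half of the groups, all components of $\Phi(\pi_\kappa)/\kappa$ are therefore bounded by $C/\theta^2$. By the pigeonhole principle and compactness, there are a sequence $\kappa\to0$, a map $\psi:\Xi\to E^*$, and collections of \emph{good} groups whose sizes tend to infinity, such that
\[
 \Phi_j(\pi_\kappa)=\kappa\big(\psi(\xi)+o(1)\big)
\]
at the entry $\kappa\xi$ of any good group, uniformly. We may also assume that $\Phi_1(\pi_\kappa)(\delta\xi_1)\to\beta\in[0,2\delta]$. Note that $\psi(\xi)(\xi)\ge0$. Put $\psi(0)=0$ and $M=1+2\beta$.

\smallskip\noindent\emph{Step 2: a heavy entry.}
Let $\mathcal C$ be the convex cone generated by the pairs $(\xi,\psi(\xi))$. We claim that there are $x\in\pm\A$ and pairs $(x,\psi_1),\,-(x,\psi_2)\in\mathcal C$ for which the numbers $q_0=\Phi(x)(x)\in[0,\Theta^2]$, $q_1=\psi_1(x)$ and $q_2=\psi_2(x)$ satisfy
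\begin{equation}\label{slopes}
 q_1\ge q_2\ge-\tfrac12,\qquad\max\{|q_1-q_0|,|q_2-q_0|\}\ge c_*.
\end{equation}
Let $A'$ be the linear map with $A'\chi_i=\psi(\chi_i)$. By Lemma~\ref{l:nonlinear}(b), some $x\in\A$ has $|(A'x)(x)-q_0|\ge c_*$, and $(x,A'x)\in\mathcal C$. If $(A'x)(x)<-1/2$, we take a convex combination of this pair with $(x,\psi(x))$ to raise the value to $-1/2$. For the second pair we take $(-x,\psi(-x))$. Replacing $x$ by $-x$ and exchanging the pairs if necessary, we obtain~\eqref{slopes}.

Set
\[
 P=(q_1-q_2)(1+q_2)+(q_0-q_2)^2,\qquad\rho=\Big(\frac{M(1-\theta^2)}{(1+q_2)P}\Big)^{1/2}.
\]
One of $q_1-q_2$ and $|q_0-q_2|$ is at least $c_*/2$. It follows that $P>0$ and $(1+q_2)/P\le C$, independently of $\theta$.

\smallskip\noindent\emph{Step 3: the arrangement.}
Take large integers $L$ and $n$, and put $H_L=\sum_{k\le L}1/k$. Let $T$ be the $L\times L$ matrix with $T_{ik}=1/((i-k)H_L)$ for $k<i$ and $T_{ik}=0$ otherwise. Then
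\begin{equation}\label{hilbert}
 \n{T}\le1,\qquad\n{T-T^\top}\le\pi/H_L,\qquad|T\mathbf 1-\mathbf 1|=o(\sqrt L).
\end{equation}
Indeed, all row and column sums are at most $1$, the second estimate is Hilbert's inequality, and $(T\mathbf 1)_i=H_{i-1}/H_L$.

Let $I_k=(k-1,k]$. For $j=(i,\nu)$ with $1\le i\le L$ and $1\le\nu\le n$, choose step functions $\zeta_j:(0,L]\to\Xi\cup\{0\}$ as follows. The function $\zeta_{(i,\nu)}$ vanishes on $I_i$. On each other $I_k$ the functions $\zeta_{(i,1)},\ldots,\zeta_{(i,n)}$ are independent, and the mean of $(\zeta_j,\psi(\zeta_j))$ is
\[
 \lambda(1+q_2)T_{ik}\,(x,\psi_1)\ \text{ if }k<i,\qquad
 -\lambda(1+q_0)T_{ki}\,(x,\psi_2)\ \text{ if }k>i.
\]
By Step~2, this is possible for a sufficiently small $\lambda>0$.

Take $\kappa$ from the sequence in Step~1, so small that there are $Ln$ good groups, and let $m=\lfloor\rho^2/(\lambda^2n\kappa^2)\rfloor$. Identify the indices $j$ with $Ln$ sites, and assign good groups to them in increasing order. Choose further sites $s_1<\ldots<s_{Lm+1}$ to their left. For $1\le l\le Lm$ we place a copy of $\pi_\kappa$, keeping the order of its entries:
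\begin{itemize}
\item its first two entries go to $s_l$ and $s_{l+1}$;
\item if $\zeta_j(l/m)\ne0$, the entry $\kappa\zeta_j(l/m)$ of the group assigned to $j$ goes to $j$;
\item all other entries go to private sites, used by nothing else.
\end{itemize}
Give this copy the time $l/m$. For each $j=(i,\nu)$ we also take the vector with the single entry $x$ at $j$, and give it the time $i-1/2$. List all these vectors by increasing time, breaking ties arbitrarily.

Let $y\in\mathbb R^{Ln}$ have equal positive entries and norm
\[
 |y|=(1-\theta)\,\theta\sqrt M/(P\rho)\le C\theta.
\]
Put $g=((y_jx)_j,b)$ with $|b|=1$. We will apply Lemma~\ref{l:gram} to the above list with $W=\mathbb Rg$. The $l$-th copy will then be light at $s_l$, and the other vectors will be heavy.

\smallskip\noindent\emph{Step 4: the form.}
Let $\alpha\in\mathbb R$, $c\in\mathbb R^{Lm}$ and $a\in\mathbb R^{Ln}$ be the coefficients of $g$, of the light vectors and of the heavy vectors. Put $D=\alpha^2+|c|^2+|a|^2$. From here on, $o(1)$ refers to the iterated limit in which first $\kappa\to0$, then $n\to\infty$, then $L\to\infty$. It is uniform in the coefficients, and $\theta$ stays fixed.

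Identify $c$ isometrically with the function equal to $\sqrt m\,c_l$ on $((l-1)/m,l/m]$. Let $\bar c\in\mathbb R^L$ be the vector of its means on the intervals $I_k$, and let $c^\perp$ be $c$ with these means subtracted. Let $\nabla c$ be the sequence of differences $c_l-c_{l-1}$, with $c$ extended by zero. Then
\begin{equation}\label{gradient}
 |\nabla c|\le2|c^\perp|+2m^{-1/2}|\bar c|.
\end{equation}

Private sites give no cross terms in $\G$. The sites $s_l$ give $2\beta\sum c_lc_{l+1}+o(1)D$, and
\[
 |c|^2+2\beta\sum_lc_lc_{l+1}=M|c|^2-\beta|\nabla c|^2.
\]
To treat the sites $j=(i,\nu)$, put $(X_j,\Psi_j)=\rho\lambda^{-1}n^{-1/2}(\zeta_j,\psi(\zeta_j))$. As $\kappa\to0$, we have $\kappa\sqrt m\to\rho\lambda^{-1}n^{-1/2}$, and the sampled step functions converge in $L_2$. So the entry of our combination at $j$ is $(\alpha y_j+a_j)x+\int cX_j$, and the contribution of $j$ to $\G$ is $-2$ times
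\begin{multline*}
 \alpha y_j\Big(q_0a_j+\int_0^Lc(s)\Psi_j(s)(x)\,ds\Big)
 +a_j\int_0^ic(s)\Phi(x)(X_j(s))\,ds\\
 +a_j\int_i^Lc(s)\Psi_j(s)(x)\,ds
 +\iint_{s'<s}c(s)c(s')\Psi_j(s)(X_j(s'))\,ds'\,ds,
\end{multline*}
up to errors which, relative to $\sqrt D$ and $D$ respectively, vanish as $\kappa\to0$.

We may replace $X_j$ and $\Psi_j$ by their means on the intervals $I_k$. To see this, fix $i$ and $k$. In each coordinate, the deviations from the mean for $\nu=1,\ldots,n$ are orthogonal in $L_2(I_k)$ and have norm $O(n^{-1/2})$. By Bessel's inequality, each family of single integrals, viewed as a vector indexed by $j$, changes by $O(n^{-1/2})|c|$. On $I_k\times I_{k'}$ the kernel $\sum_\nu\Psi_j(s)(X_j(s'))$ is a sum of $n$ independent variables of size $O(1/n)$. It therefore differs by $O(n^{-1/2})$ in $L_2$ from its mean, which is the kernel formed from the means. Restriction to $s'<s$ does not increase this error. The implied constants here do not depend on $n$.

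Define $\mathsf z,u,w\in\mathbb R^{Ln}$ by
\[
 \mathsf z_j=\rho n^{-1/2}(T\bar c)_i,\qquad u=(1+q_2)\mathsf z,\qquad
 w_j=-(1+q_0)\rho n^{-1/2}(T^\top\bar c)_i.
\]
After the replacement the entry at $j$ is $(\alpha y+u+a+w)_j\,x$, and these sites contribute to $\G$ the sum
\[
 -2\alpha\langle y,q_1u+q_0a+q_2w\rangle-2\langle a,q_0u+q_2w\rangle
 -q_1|u|^2-2q_2\langle u,w\rangle-q_2|w|^2.
\]
By~\eqref{hilbert}, $w=-(1+q_0)\mathsf z+o(1)\sqrt D$. Put $S=a-(q_0-q_2)\mathsf z$. Up to errors of this size,
\begin{gather*}
 u+w=(q_2-q_0)\mathsf z,\qquad q_0u+q_2w=(q_0-q_2)\mathsf z,\\
 q_1u+q_0a+q_2w=P\mathsf z+q_0S.
\end{gather*}
Thus the entries at the sites $j$ are $(\alpha y+S)_j\,x$, with total Euclidean error $o(1)\sqrt D$. Completing the square in $a$ gives
\begin{multline}\label{form}
 \G=\alpha^2+M|c|^2-\beta|\nabla c|^2+|S|^2-(1+q_2)P|\mathsf z|^2\\
 -2\alpha\langle y,P\mathsf z+q_0S\rangle+o(1)D.
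\end{multline}

\smallskip\noindent\emph{Step 5: positivity.}
Let $\G_0$ be the right-hand side of~\eqref{margin} for our combination. Since $|x|\le\Lambda/2$,
\[
 \G_0\le\Lambda^2\delta^2|\nabla c|^2+\tfrac14|\alpha y+S|^2+o(1)D.
\]
Put $t=\theta\sqrt M|\bar c|$. From~\eqref{gradient}, the bound $|\mathsf z|\le\rho|\bar c|$, and the choices of $\delta$, $\rho$ and $y$, we have
\begin{align*}
 M|c|^2-(\beta+\Lambda^2\delta^2)|\nabla c|^2-(1+q_2)P|\mathsf z|^2&\ge t^2+\tfrac12|c^\perp|^2-o(1)D,\\
 |S|^2-\tfrac14|\alpha y+S|^2-2q_0\alpha\langle y,S\rangle&\ge\tfrac14|S|^2-C\theta^2\alpha^2,\\
 2P|\alpha\langle y,\mathsf z\rangle|&\le2(1-\theta)|\alpha|t.
\end{align*}
For small $\theta$ it follows that
\[
 \G-\G_0\ge\tfrac\theta2(\alpha^2+t^2)+\tfrac12|c^\perp|^2+\tfrac14|S|^2-o(1)D.
\]
Since $|a|\le|S|+|q_0-q_2|\rho|\bar c|$, the positive terms dominate a positive multiple of $D$ that does not depend on $L,n,\kappa$. Hence $\G\ge\G_0\ge0$ for suitable $L,n,\kappa$. Lemma~\ref{l:gram} now gives a chain with $g$ in its kernel. The inequality $\G\ge\G_0$ says that it is anchored in the span of itself and $g$.

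\smallskip\noindent\emph{Step 6: a small combination.}
Take $\alpha=1$, take $c$ constant and positive with $t=1$, and choose $a$ so that $S=0$. By~\eqref{hilbert} and~\eqref{form},
\[
 \G=1+1-2(1-\theta)+o(1)=2\theta+o(1).
\]
This is the squared length of the $H$-component of the combination. Its entries have Euclidean norm $\delta|\nabla c|=o(1)$ on the sites $s_l$, at most $C\theta+o(1)$ on the sites $j$, and at most $C\theta^2|c|\le C\theta$ on the private sites. Writing the combination as $g-z$, we get $|g-z|\le C\sqrt\theta$.
\end{proof}

\begin{proof}[Proof in case \emph{(II)}]
For one $\xi\in\{\xi_1,\xi_2\}$ there are vectors $U=(U_j\xi)_{j=1}^m$ with $\n{U}=1$ and $|U|$ arbitrarily small. Take orthonormal $b,h_0,\ldots,h_m\in H$. Let $p_j$ have the single entry $\delta\xi$ at $j$ and the $H$-component $h_j$. With $\phi=\Phi(\delta\xi)(\xi)$, put
\[
 U'=\Big(U,\ 3\Lambda|U|h_0-\phi\sum_jU_jh_j\Big),\qquad
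 p=U'+\lambda b,\qquad g=b-F_p(b)\frac p{\n{p}}.
\]
By~\eqref{functional}, $p_1,\ldots,p_m,p$ is a chain with $g$ in its kernel. Since $F_U(b)=0$, we can fix $\lambda=\lambda(\sigma)\in(0,1/4]$ so that $|F_p(b)|\le\sigma$ whenever $|U|$ is small. Then $[g-b]\le\sigma$.

Let $z'=\sum_j(U_j/\delta)p_j$. Both $z'$ and $U'$ are within $C|U|$ of $U$. Therefore
\[
 z=\lambda^{-1}(p-z')-F_p(b)p/\n{p}
\]
satisfies $\n{g-z}\le C|U|/\lambda$, and by (M2) its tails have norm at most $C/\lambda$. Also $\n{p-z'}\le\lambda+C|U|$. By (M2) again, $\n{p-t}\le\n{p}+C|U|$ for all tails $t$ of $z'$. So $p$ is exceptional with excess $C|U|$.

Finally, each $p_j$ is light at $j$. Consider $\sum c_jp_j+\alpha U'+\alpha'b$, and put $c'_j=c_j-\alpha\phi U_j$. The entry at $j$ is $(\delta c_j'+\alpha(1+\delta\phi)U_j)\xi$, and the $H$-component has squared length at least $|c'|^2+9\Lambda^2\alpha^2|U|^2$. As $\Lambda\delta\le1/8$ and $|1+\delta\phi|\le2$, this gives~\eqref{margin}. It remains to take $|U|$ small.
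\end{proof}

\subsubsection*{Proof of Lemma~\ref{l:produce}}
We use many copies of the preceding chain. Each copy supplies a small multiple of one $v_l$.

\begin{proof}
Fix a small $\sigma$, depending only on $\Z$. Take the objects from Lemma~\ref{l:meet} for $\sigma$ and $\eps$, and let $B\ge1$ bound the norms of the tails of $z$. The parameters $\eps,\kappa>0$ and $R\in\mathbb N$ are chosen at the end. Constants $C$ may now depend on $v_0,\ldots,v_n$, but not on these parameters.

We build $(n+1)R$ consecutive blocks, $R$ for each $v_l$, and linear maps $Q_s$ from $V$ into the kernel of the first $s$ blocks. We start with $Q_0v=v$ and maintain $[Q_sv]\le2[v]$.

Suppose that block $s$ serves $v_l$, and put $f=Q_{s-1}v_l$. Take $K=\lfloor c\kappa^{-r}\rfloor$ pairwise disjoint copies $V^1,\ldots,V^K$ of $Q_{s-1}V$ under symmetries, on successive sets of sites. Let $f^i\in V^i$ be the copy of $f$. By~\eqref{upper}, a small constant $c>0$ ensures that
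\[
 \gamma=\kappa\sum_{i\ne i_0}f^i
\]
satisfies $[\gamma]\le\sigma$ for every $i_0$. To the right of the $V^i$, place a copy of the chain from Lemma~\ref{l:meet} with its vectors $g,b,z$, and a vector $w=((\delta\xi_1,\delta\xi_1),h)$ with $|h|=1$. We take these disjoint from each other and from the $V^i$. Put
\[
 p^-=w+\gamma-g,\qquad u=w+\gamma+\alpha g,\qquad p^+=u+\kappa f^{i_0},
\]
where $\alpha$ is determined by $F_{p^-}(u)=0$.

If $\delta,\sigma,\kappa$ are small, then $F_{p^-}$ is close to $F_{h-b}$. So $\alpha$ exists and is close to $1$, and $u$ and $p^+$ are close to $h+b$. In particular $F_{p^+}(u)\ge1$, and $p^-$ and $p^+$ are light at the first and second site of $w$, respectively.

By (M1), $\alpha$ does not depend on $i_0$. Hence neither does $p^+=w+\alpha g+\kappa\sum_if^i$. We may therefore use~\eqref{pigeon} to choose $i_0$ so that
\begin{equation}\label{small}
 |F_{p^+}(v)|\le C\kappa^{r-1}[v]\quad\text{for }v\in V^{i_0}.
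\end{equation}
Apply a symmetry which returns $V^{i_0}$ to $Q_{s-1}V$ and makes the other pieces disjoint from $V$ and from everything used in earlier blocks. Block $s$ consists of the copied chain followed by $p^-,p^+$. Set
\[
 Q_sv=Q_{s-1}v-\frac{F_{p^+}(Q_{s-1}v)}{F_{p^+}(u)}\,u.
\]
The functionals of earlier blocks vanish on $Q_{s-1}V$ and, by disjointness, on the new pieces. Those of the copied chain vanish on $g,w,\gamma$ and $Q_{s-1}V$. The functional $F_{p^-}$ vanishes on $u$ and $Q_{s-1}V$. So we have extended the chain, and $Q_sV$ lies in its kernel.

Index the objects of block $s$ by $s$. The vectors $u_s$ are pairwise disjoint and $[u_s]\le C$. By~\eqref{upper} and~\eqref{small},
\[
 [Q_sv-v]\le C\kappa^{r-1}R^{1/r}[v].
\]
This closes the induction when $\kappa^{r-1}R^{1/r}$ is small.

The combination
\[
 p_s^+-p_s^--(1+\alpha_s)z_s=\kappa Q_{s-1}v_l+(1+\alpha_s)(g_s-z_s)
\]
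has tails of norm at most $CB$. For the combination required for $v_l$, take the sum of these over the $R$ blocks serving $v_l$, divided by $\kappa R$. The vectors $g_s-z_s$ are pairwise disjoint. Hence each tail is within
\begin{equation}\label{errors}
 C\Big(\kappa^{r-1}R^{1/r}+\frac{\eps R^{1/r}+B}{\kappa R}\Big)
\end{equation}
of $tv_l$ for some $t\in[0,1]$, and the whole sum is within this distance of $v_l$.

In case (I), take $\kappa=\sqrt{\eps/R}$. Then~\eqref{errors} is at most $C(\sqrt\eps+B/\sqrt{\eps R})$, and we choose first $\eps$ small and then $R$ large. The chain constructed in this case has no exceptional members. In case (II), $B$ does not depend on $\eps$, and we take $\kappa=R^{-4/5}$ and $\eps=R^{-2}$. Then~\eqref{errors} is $O(R^{-1/35})$, and the total excess is at most $(n+1)/R$.

Finally, let $Q$ be the last of the maps $Q_s$. The whole chain and $QV$ lie in the sum of the following pairwise disjoint subspaces: $V$, the lines $\mathbb Rw_s$ and $\mathbb R\gamma_s$, and the spans of the copied chains with their vectors $g_s$. Inequality~\eqref{margin} holds on each summand, since $2\Lambda^2\delta^2\le1$. Hence it holds on the sum.
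\end{proof}

\subsubsection*{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:hilbert}}
We construct runs in $\Z$, move them into $\X$, and concatenate them.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $v_0,\ldots,v_n$ be a strict run in $\Z$ with growth $\Gamma$, scaled so that $\n{v_0}=1-\eta/4$. Apply Lemma~\ref{l:produce} with a small $\eps_0\le\eta/4$. Apply Lemma~\ref{l:reduce} to the anchored members of the resulting chain, with $W$ the span of that chain and $QV$, and put the new chain in front. This gives a chain $p_1,\ldots,p_K$ with $QV$ in its kernel.

Let $e_k$ be the excess of $p_k$ if it is exceptional, and $0$ otherwise. Rescale so that $\n{p_k}=\prod_{l>k}(1+e_l)\in[1,\exp\eps_0]$. For each $k\ge2$ there is a combination $y_k$ of earlier members with
\[
 \n{p_k-y_k}\le(1-\eta)\n{p_k},\qquad\n{p_k-t}\le\n{p_{k-1}}\ \text{ for all tails $t$ of $y_k$}.
\]
It has a single term unless $p_k$ is exceptional. Consider the sequence
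\[
 (1-\eta)p_1,\ p_2-y_2,\ \ldots,\ p_K-y_K,\ Qv_0-z_0,\ \ldots,\ Qv_n-z_n.
\]
Its first vector has the largest norm. By~\eqref{tails}, after $k-1$ steps, $2\le k\le K$, the residual of the $k$-th vector is $p_k$ and no residual is longer. After $K$ steps the remaining residuals are $Qv_0,\ldots,Qv_n$. By Lemma~\ref{l:stable} these form a run if $\eps_0$ is small.

So the whole sequence is a run. As $\eps_0\to0$, its growth tends to
\[
 \Gamma\,\frac{1-\eta/4}{1-\eta}>(1+\eta/2)\,\Gamma.
\]
We make it strict and iterate, starting from a single vector. This gives strict runs in $\Z$ of arbitrarily large growth.

Let $V$ be the span of such a run, and let $\X_0\subset\X$ be the common kernel of finitely many functionals. Embed the sum of many disjoint copies of $V$ almost isometrically in $\X$. By~\eqref{pigeon}, all the given functionals are arbitrarily small on one of the copies. Composing with a fixed projection onto $\X_0$, we embed $V$ almost isometrically in $\X_0$. By Lemma~\ref{l:stable}, $\X_0$ contains strict runs of arbitrarily large growth.

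Now choose strict runs $\F_1,\F_2,\ldots$ in $\X$ as follows. The run $\F_s$ lies in the kernel of all norming functionals used by the earlier runs. Its first vector has norm $1$ if $s=1$, and otherwise half of the smallest $\tau_k$ of $\F_{s-1}$. Its last $\tau_k$ is at least $s$. Let $f^s$ be the last element of $\F_s$, and put
\[
 f=\tfrac13\sum_sf^s,\qquad\F=\{0,f\}\cup\bigcup_s\F_s.
\]
This set is compact. While the NGA processes $\F_s$, the earlier runs have zero residuals, and the later ones are unchanged and too short to be selected. Moreover,
\[
 \R_nf=\tfrac13\R_nf^s+\tfrac13\sum_{s'>s}f^{s'},\qquad
 \Big\|\sum_{s'>s}f^{s'}\Big\|\le\min\{\tau_n,1\}.
\]
So $\n{\R_nf}\le\frac23\tau_n$, and $f$ is never selected. The NGA must therefore process the runs in order. At the last step of $\F_s$ we have $\n{\R_nf}\ge(s-1)/3$. The final assertion follows from~\eqref{basic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:hilbert}]
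In a Hilbert space the $g_n$ are orthonormal, and $\tau_n=\dist(f_n,V_n)\to0$ by compactness. So (4) implies (1) and (3). Each of these implies (2), the latter by~\eqref{basic}. If (2) holds, then $\X$ is asymptotically Euclidean by Theorem~\ref{t:main}. For any $u,v$, the distances from $J_ku$ and $J_kv$ to any closed subspace of finite codimension tend to zero. Hence $u$ and $v$ satisfy the parallelogram law.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t:macaev}}
The first part adapts Wilkinson's determinant argument~\cite{Wi}, together with the volume estimates used in~\cite{DPW,Gi}. We write $|\cdot|$ for the norm of $\ell_2$.

\begin{proof}
(1) Assume that $\tau_n>0$. Let $k\le n$, $m=n-k+1$ and $s_m=\eps_1+\ldots+\eps_m$. For $j\ge k$, the vector $\R_kf_j$ is $\tau_jg_j$ plus a combination of $g_k,\ldots,g_{j-1}$. The matrix $(F_{g_i}(g_j))$ is triangular with unit diagonal. Thus
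\[
 \tau_k\cdots\tau_n=\det\big(F_{g_i}(\R_kf_j)\big)_{i,j=k}^n.
\]
By~\eqref{sandwich}, $F_{g_i}=\langle\phi_i,D\,\cdot\rangle$ with $|\phi_i|\le1$ and $D=\operatorname{diag}(1+\eps_j)$. The operator $D$ expands $m$-dimensional volumes by at most $e^{s_m}$. Hadamard's inequality therefore gives $\tau_k\cdots\tau_n\le e^{s_m}\tau_k^m$.

Let $l_m=\log\tau_{n-m+1}$ and $A_m=(l_1+\ldots+l_m)/m$. We have shown that $A_m\le l_m+s_m/m$. For $m\ge2$ this is equivalent to $A_{m-1}\le A_m+s_m/(m(m-1))$. Summing,
\[
 l_1-l_m\le\frac{s_m}m+\sum_{j=2}^m\frac{s_j}{j(j-1)}
 =\eps_1+\sum_{j=2}^m\frac{\eps_j}{j-1}\le\log G.
\]
This is the first inequality.

The determinant formula also bounds $\tau_0\cdots\tau_{n-1}$ by $(1+\eps_1)^n$ times the product of the singular values of the matrix with columns $f_0,\ldots,f_{n-1}$. Let $0<m<n$. The squares of the $m$ largest singular values sum to at most $n$, and those of the others to at most $nd_m^2$. The inequality of means and $n^n\le2^nm^m(n-m)^{n-m}$ give
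\begin{equation}\label{minimum}
 \min_{k<n}\tau_k\le\sqrt2\,(1+\eps_1)\,d_m^{1-m/n}(\F,\X).
\end{equation}
This estimate does not use $G<\infty$.

\smallskip
(2) Replacing $\eps_k$ by $\min\{\eps_k,1/100\}$, we may assume that $0<\eps_k\le1/100$. Let $\{e_k\}$ be the canonical basis, and define
\[
 \n{x}=\max\Big\{|x|,\ \sup_k(1+\eps_k)|x_k|\Big\}.
\]
Let $u,u'\ne0$ be supported on coordinates less than $k$, and write $\eps=\eps_k$. Choose $z\in\spn\{u,u'\}$ with $|z|=1$, at an angle of at most $\pi/4$ to each of the lines $\mathbb Ru$ and $\mathbb Ru'$. Put
\[
 p=\sqrt{1-\eps}\,e_k+\sqrt\eps\,z.
\]
Since $(1+\eps)\sqrt{1-\eps}>1$, the only norming functional of $p$ is $x\mapsto(1+\eps)x_k$.

We claim that subtracting a multiple of $p$ from $u$ gives a vector $\tilde u$ with
\begin{equation}\label{shrink}
 \n{\tilde u}\le(1-\eps/5)\n{u},
\end{equation}
and likewise for $u'$. We may assume that $|u|=1$ and $\langle u,z\rangle\ge1/\sqrt2$. Take $\tilde u=u-\sqrt{\eps/2}\,p$. Then $|\tilde u|^2\le1-\eps/2$. If $|u_j|\ge0.9$, then $z_j\operatorname{sgn}u_j\ge(0.9-\sqrt{0.19})/\sqrt2>0.3$, and so $|\tilde u_j|\le(1-\eps/5)|u_j|$. All other coordinates satisfy $(1+\eps_j)|\tilde u_j|\le0.92$. This proves~\eqref{shrink}.

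Let $v_1,\ldots,v_m$ be a run with $\n{v_1}=1$, supported on the coordinates $n_0+1,\ldots,n_0+m$. For $i=1,\ldots,m$, apply the construction with $k=n_0+m+i$ to $v_i$ and $p_{i-1}$, where $p_0=v_1$. Normalize the resulting vector to obtain $p_i$ with $\n{p_i}=1$. Then $p_m,\ldots,p_1$ is a chain with all the $v_i$ in its kernel. By~\eqref{tails} and~\eqref{shrink},
\[
 (1-\eps_{n_0+2m}/5)\,p_m,\ \tilde p_{m-1},\ \ldots,\ \tilde p_1,\ \tilde v_1,\ \ldots,\ \tilde v_m
\]
is a run on the coordinates $n_0+1,\ldots,n_0+2m$. Its growth is that of the original run divided by $1-\eps_{n_0+2m}/5$.

Start from $e_{n_0+1}$ and iterate. By Cauchy's condensation test, $\sum_s\eps_{n_0+2^s}=\infty$. So we obtain strict runs of arbitrarily large growth supported beyond any given $n_0$. Their norming functionals are unique and are multiples of coordinate functionals. They can therefore be concatenated exactly as at the end of the proof of Theorem~\ref{t:main}.
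\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} A.~Brunel and L.~Sucheston. On $B$-convex Banach spaces. \emph{Math. Systems Theory}, 7:294--299, 1974.
\bibitem{Cr} C.~W. Cryer. Pivot size in Gaussian elimination. \emph{Numer. Math.}, 12:335--345, 1968.
\bibitem{DW} A.~Dereventsov and C.~G. Webster. The Natural Greedy Algorithm for reduced bases in Banach spaces. arXiv:1905.06448, 2019.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.
\bibitem{Gi} M.~A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.
\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.
\bibitem{Ja} R.~C. James. Inner products in normed linear spaces. \emph{Bull. Amer. Math. Soc.}, 53:559--564, 1947.
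\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34:43--68, 1970.
\bibitem{Li} Y.~Li. A new analysis of empirical interpolation methods and Chebyshev greedy algorithms. arXiv:2401.13985, 2024.
\bibitem{LWZ} Y.~Li, Y.~Wang, and G.~Zhang. A stabilized empirical interpolation method. arXiv:2612.41339.
\bibitem{MMT} Y.~Maday, O.~Mula, and G.~Turinici. Convergence analysis of the Generalized Empirical Interpolation Method. arXiv:1605.07730, 2016.
\bibitem{MP} B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58:45--90, 1976.
\bibitem{MS} V.~D. Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200, Springer, 1986.
\bibitem{SU} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
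\bibitem{Wi} J.~H. Wilkinson. Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8:281--330, 1961.
\bibitem{Wo} P.~Wojtaszczyk. On greedy algorithm approximating Kolmogorov widths in Banach spaces. \emph{J. Math. Anal. Appl.}, 424:685--695, 2015.
\end{thebibliography}
\end{document}
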